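\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{The Price of Degeneracy: Exact Log-squared Regret for\\ Network Revenue Management with Indiscrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider accept/reject Network Revenue Management with $T$ IID queries, finitely many consumption vectors, and reward densities bounded below on intervals. Jiang, Ma and Zhang proved an $O(\log^2T)$ regret bound for this model, and Zhang showed that this order is necessary for one resource and two separated uniform distributions. We determine the coefficient of $\log^2T$. For every instance whose densities have limits at the ends of their supports, the optimal regret, maximized over capacities, is $(\kappa^*+o(1))\log^2T$, where $\kappa^*$ is given by finitely many explicit quadratic programs. The upper bound needs no assumption beyond that of Jiang, Ma and Zhang. A second result gives the exact coefficient for each fixed positive ratio of capacities to horizon. The proofs use a policy that tracks optimized safety stocks of order $\sqrt{s\log s}$ when $s$ periods remain, and a lower bound based on Hardy's inequality.
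\end{abstract}

\section{Introduction}

In Network Revenue Management (NRM), a seller holds stocks of $m$ resources and receives $T$ queries, one at a time. Each query offers a reward in exchange for a bundle of resources, and must be accepted or rejected on arrival. The queries are IID from a known distribution. The \emph{regret} of a policy is the expected amount by which its reward falls short of the best allocation in hindsight.

Regret is hardest to control when rewards are continuous and the fluid relaxation is degenerate, because small fluctuations in demand can then make the shadow prices jump. \citet{JMZ} showed that $O(\log^2T)$ regret is still achievable for all capacities, provided that there are finitely many bundles and the reward densities are bounded below. This leaves open which networks really incur log-squared regret, and how much of it an optimal policy incurs.

\medskip
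\noindent\fbox{\parbox{0.97\textwidth}{\textbf{Our contribution.} We find the exact coefficient of $\log^2T$ in the optimal regret, instance by instance, and give policies that come arbitrarily close to it.}}
\medskip

We first recall the results closest to ours.

\textbf{Upper bounds under degeneracy.} With $n$ types, arrival probabilities $p_j$ and density lower bound $\alpha$, the coefficient of $\log^2T$ in Theorem~1 of \citet{JMZ} is $(2\kappa_1+2)/\alpha+(4/\alpha)\sum_j1/p_j$. Here $\kappa_1$ is a sensitivity constant that is exponential in $n$. \citet{BKK} had obtained $O(\log^2T)$ for the multi-secretary problem with gaps in the support. \citet{Zb} extends this order to a class of problems with continuously distributed sizes.

\textbf{Lower bounds.} Continuous rewards already force $\Omega(\log T)$ regret in simple instances \citep{Lueker,Bray}. \citet{Za} recently proved an $\Omega(\log^2T)$ bound for the multi-secretary problem with two separated uniform distributions at the critical capacity. His proof constructs a subsolution of the Bellman recursion on the scale $\sqrt{s\log s}$. It shows that the order in \citet{JMZ} cannot be lowered in general. It does not identify the constant or treat general networks.

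\textbf{Stable dual prices.} Logarithmic-level regret under non-degeneracy conditions is proved by \citet{LiYe}, \citet{BBP} and \citet{Bray}. \citet{CW} weaken these conditions for the certainty-equivalent policy, in a setting where the fluid dual is still unique.

\subsection{The Exact Log-squared Regret}

In Section~\ref{sec:model} we attach a number $\kappa(\mu)\in[0,\infty]$ to each vector $\mu$ of resource prices. It is the value of a quadratic program and takes finitely many values. Let $\kappa^*$ be the largest finite one.

Our main result has two halves. For every $\eps>0$, we give a policy whose regret is at most $(\kappa^*+\eps)\log^2T+O(1)$ for all capacities (\textbf{Section~\ref{sec:upper}}). This uses only the assumption of \citet{JMZ}, and allows point masses and capacities that scale arbitrarily with $T$. If the densities have limits at their endpoints, no policy has a smaller coefficient (\textbf{Section~\ref{sec:lower}}). The optimal regret therefore satisfies
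\begin{equation}\label{eq:main}
\sup_{C\ge0}\Reg^*(T,C)=(\kappa^*+o(1))\log^2T .
\end{equation}

The constant has a simple bound. Let $H$ be the largest absolute coordinate of a consumption vector in any basis of $\R^m$ made of consumption vectors and unit vectors. Then
\begin{equation}\label{eq:crude}
\kappa^*\le \frac{mH^2}{16\,\alpha\min_jp_j}.
\end{equation}
For a totally unimodular consumption matrix, $H\le1$.

Our second result (\textbf{Section~\ref{sec:fixed}}) concerns capacities $Tb+O(1)$ with $b>0$ fixed. The optimal regret is then $(\kappa_b+o(1))\log^2T$, where $\kappa_b$ is a Gaussian average of $\kappa$ over the optimal fluid prices. Example~\ref{ex:gap} evaluates it for the instance of \citet{Za}.

These results concern the leading term only. We do not optimize the additive constant or the running time. When the coefficient is zero we obtain $o(\log^2T)$ regret, and we do not determine its order.

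\subsection{Further Related Work}

Static bid prices give $O(\sqrt T)$ regret \citep{TvR}. For finitely supported distributions, constant regret was obtained by \citet{JK} under non-degeneracy, and without it by \citet{AG}, \citet{BW} and \citet{VB}.

We borrow several tools from this literature. Our cautious phases adapt the thresholded, infrequent re-solving of \citet{BW} and the boundary attraction of \citet{JMZ}. The conservativeness principle of \citet{BKK} is a close relative. Checking that decisions extend to a hindsight-optimal solution follows \citet{BW} and \citet{VB}. The martingale in our tracking rule is the one used for re-solving by \citet{JK}. The new ingredients are the optimized safety stocks, the procedure that selects them, and the lower-bound argument.

\section{Problem Formulation and Our Approach}\label{sec:model}

The initial capacity is $C\in\R^m_+$. Each query independently has a type $J\in[n]$, equal to $j$ with probability $p_j>0$. A query of type $j$ requests $a_j\in\R^m_+$ and offers a reward $r\sim F_j$. A policy sees the type and the reward, may randomize, and may accept only if the request fits. Let $V(s,c)$ be the expected reward of the best feasible subset of $s$ queries under capacity $c$. The regret of a policy is $V(T,C)$ minus its expected reward, and $\Reg^*(T,C)$ is the infimum over policies.

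\begin{assumption}\label{as:1}
Each $F_j$ is supported on $[l_j,u_j]\subset[0,\infty)$. Either $l_j=u_j$, or $F_j$ has a density $f_j\ge\alpha>0$ on this interval. In the second case we call type $j$ \emph{continuous}.
\end{assumption}

This is the assumption of \citet{JMZ}, and it is in force throughout. For a continuous type, $f_j(l_j)$ and $f_j(u_j)$ denote the lower limits of $f_j$ at the endpoints, taken from inside the interval. They lie in $[\alpha,\infty]$. The next assumption is used only for lower bounds.

\begin{assumption}\label{as:2}
These lower limits are limits.
\end{assumption}

We write $|\cdot|$ for the maximum norm, $r_{\max}=\max_ju_j$, and $\varphi(s)=\sqrt{s\log s}$. Logarithms are natural.

\subsection{The Constant}

For a price vector $\mu\in\R^m_+$, define the set of \emph{edge types} and their curvatures by
\[
\cE(\mu)=\{j\text{ continuous}:a_j^\top\mu\in\{l_j,u_j\}\},\qquad \gamma_j=\frac1{p_jf_j(a_j^\top\mu)} .
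\]
Let $\cT(\mu)$ be the cone of directions $d\in\R^m$ such that
\[
\begin{aligned}
d_i&=0&&\text{if }\mu_i=0,&\qquad a_j^\top d&=0&&\text{if }l_j<a_j^\top\mu<u_j,\\
a_j^\top d&\le0&&\text{if }a_j^\top\mu=l_j,& a_j^\top d&\ge0&&\text{if }a_j^\top\mu=u_j .
\end{aligned}
\]
Along these directions the positive prices can move a little without changing any acceptance decision. Let $\sigma_\mu(d)$ be the standard deviation of $a_J^\top d\cdot\one\{a_J^\top\mu\le l_J\}$. Define
\begin{equation}\label{eq:kappa}
\kappa(\mu)=\frac1{16}\min\Big\{\sum_{j\in\cE(\mu)}\gamma_jz_j^2:\ z\ge0,\ \sum_{j\in\cE(\mu)}z_j|a_j^\top d|\ge\sigma_\mu(d)\ \text{ for all }d\in\cT(\mu)\Big\},
\end{equation}
with $\kappa(\mu)=\infty$ if the program is infeasible. Finally, let
\[
\kappa^*=\max\{\kappa(\mu):\mu\in\R^m_+,\ \kappa(\mu)<\infty\}.
\]
The left side of the constraint is linear on $\cT(\mu)$, and $\sigma_\mu$ is a seminorm. It therefore suffices to impose the constraint on finitely many generators of the cone, so \eqref{eq:kappa} is a convex quadratic program. It depends on $\mu$ only through the signs of $\mu_i$, $a_j^\top\mu-l_j$ and $a_j^\top\mu-u_j$. Since $\kappa(0)=0$, the constant $\kappa^*$ is well defined.

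\begin{example}\label{ex:gap}
Take one resource and unit requests. With probability $p$ the reward is uniform on an upper interval of length $L_+$. Otherwise it is uniform on a lower interval of length $L_-$, and a gap separates the two. At either end of the gap, $\sigma_\mu(d)^2=p(1-p)d^2$. Hence $\kappa=(1-p)L_+/16$ at the upper end and $\kappa=pL_-/16$ at the lower end, and $\kappa^*$ is the larger of these. At the critical capacity, Theorem~\ref{thm:fixed} gives
\[
\Reg^*(T,\lfloor pT\rfloor)=\Big(\frac{(1-p)L_++pL_-}{32}+o(1)\Big)\log^2T,
\]
whatever the width of the gap.
\end{example}

\begin{example}
Take three equally likely types with requests $(1,0)$, $(0,1)$ and $(1,1)$, and let $C=(T/2,T/2)$. The first two rewards are uniform on $[l,l+1]$ with $l>1/4$, and the third is uniform on $[0,1]$. The optimal fluid prices form the segment $\{\mu:\mu_1+\mu_2=1/2,\ 0\le\mu_i\le l\}$. If $l<1/2$, then $\kappa=1/8$ at both ends, and Theorem~\ref{thm:fixed} gives optimal regret $(1/8+o(1))\log^2T$. If $l\ge1/2$, then $\cT(\mu)=\{0\}$ at both ends and the optimal regret is $o(\log^2T)$, although the prices are still not unique.
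\end{example}

\subsection{Where the Constant Comes From}

\textbf{Safety stocks.} Suppose that the hindsight price is going to be $\mu$ and that $s$ periods remain. An unusual run of demand can still move the price in a direction $d\in\cT(\mu)$, at a cost of order $\sqrt s$. This event must be kept to probability about $s^{-1/2}$, which requires a margin of $\sigma_\mu(d)\varphi(s)$. The margin consists of decisions on edge types that are planned but not yet made. Holding $z_j\varphi(s)$ of them for each edge type $j$ suffices when $z$ is feasible in \eqref{eq:kappa}.

\textbf{The cost of releasing them.} The stock is used up at rate $z_j\varphi'(s)$. This costs about $\gamma_jz_j^2\varphi'(s)^2/2$ per period, or $\gamma_jz_j^2\log^2T/16$ in total. Hardy's inequality shows that no other schedule is cheaper to first order.

\textbf{Finding the price.} The hindsight price is initially unknown, and a constraint that is almost tight behaves like a tight one once $s$ is small enough. Our policy therefore works in blocks. Each block plays cautiously until a price is determined, and then tracks the best safety stocks over a much longer range of scales.

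\section{Policy with Optimal Log-squared Regret}\label{sec:upper}

Fix $\eps>0$. In this section and in Appendix~\ref{app:upper}, the notation $O(\cdot)$ and $o(\cdot)$ may depend on the instance and on $\eps$, and is uniform in everything else. The lemmas are proved in Appendix~\ref{app:upper}.

\subsection{General Description of Our Approach}

We index periods by the number $s$ of periods remaining, and write $c_s$ for the capacity at that time. A policy may \emph{discard} capacity, which simply means that it never uses it. The \emph{loss} of a segment of play from $(s,c)$ to a stopping time $\tau$ is
\[
V(s,c)-\E[\text{reward in the segment}]-\E V(\tau,c_\tau).
\]
Losses of consecutive segments add up to the regret.

\textbf{Moves.} Fix $A\subseteq[n]$. The \emph{default} decision is to accept a query exactly when its type is in $A$. There are $n+m$ \emph{moves}. Move $j\le n$ is an \emph{exception} for type $j$, that is, the opposite of the default. Move $n+i$ discards resource $i$. Their effects on consumption are the columns of a matrix $M$:
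\[
M_j=-a_j\ \ (j\in A),\qquad M_j=a_j\ \ (j\notin A),\qquad M_{n+i}=\mathbf e_i .
\]
An exception gains $r$ if $j\notin A$ and $-r$ if $j\in A$. Write this gain as $\chi_j(\omega)$, with $\chi_j$ nonincreasing and $\omega$ uniform on $[0,1]$. For a point mass the policy draws $\omega$ itself. The function $\chi_j$ is $1/\alpha$-Lipschitz, and it is strictly decreasing for continuous types. Put
\[
G_j(\pi)=p_j\int_0^{\pi/p_j}\chi_j(\omega)\,d\omega\quad(0\le\pi\le p_j),\qquad G_{n+i}\equiv0 .
\]
Then $G_j(\pi)$ is the largest expected gain from making a type-$j$ exception with probability $\pi$. To \emph{use rates} $\pi\in\R_+^{n+m}$ in a period is to make an exception for a type-$j$ query when $\omega\le\pi_j/p_j$, and to discard $\pi_{n+i}$ units of resource $i$. Any consumption that does not fit is skipped.

\textbf{Plans.} Let $\bar a=\sum_{j\in A}p_ja_j$, and let $\bar r$ be the expected default reward per period. The \emph{noise} in period $s$ is $\xi_s=a_J\one\{J\in A\}-\bar a$, where $J$ is the type arriving then. Let $\sigma(d)$ be the standard deviation of $d^\top\xi_1$. The future noise is $\Xi_s=\xi_1+\dots+\xi_s$. With $x_s=c_s-s\bar a$, and with $Y_s\in\R_+^{n+m}$ the moves made in period $s$,
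\begin{equation}\label{eq:dyn}
x_{s-1}=x_s-\xi_s-MY_s .
\end{equation}
A \emph{plan} for $x$ is a vector $v\ge0$ with $Mv=x$. If $v$ is a plan for $x_s$, then
\begin{equation}\label{eq:cap}
c_s=\sum_{j\in A}(sp_j-v_j)a_j+\sum_{j\notin A}v_ja_j+\sum_iv_{n+i}\mathbf e_i .
\end{equation}
In particular, $c_s\ge0$ if $v_j\le sp_j$ for all $j$. Conversely, if $c_s\ge0$, then $x_s$ and $x_s-\Xi_s$ both have plans: reject everything and discard $c_s$.

A set $S$ of moves is \emph{spanning} if $\xi_1\in\operatorname{span}\{M_k:k\in S\}$ almost surely. For such a set we fix a linear map $\xi_s\mapsto\zeta_s$, with $\zeta_s$ supported on $S$ and $M\zeta_s=\xi_s$. Let $\Delta_0$ bound the norms of these maps and the sensitivity constants of Fact~\ref{f:sens} for all column submatrices of $M$, over all $A$. Put $\Delta=\Delta_0\sum_j|a_j|$. If the type counts of some periods are within $\varphi(s)$ of their means, then $\Delta_0$ times the norm of their total noise is at most $\Delta\varphi(s)$.

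\subsection{Linearized Relaxation}\label{sec:lin}

Let $\beta\in\R_+^{n+m}$ satisfy $\beta_j\le p_j/2$ for $j\le n$. Define
\[
\theta_k=G_k'(\beta_k),\quad \rho(\mu)=M^\top\mu-\theta,\quad \Pi=\{\mu:\rho(\mu)\ge0\},\quad D=\{\mu\in\Pi:\rho(\mu)^\top\beta=0\}.
\]
We call $(A,\beta)$ a \emph{reference} if $D\ne\emptyset$. Note that $\Pi\subseteq\R^m_+$. Since $|\theta|\le r_{\max}$, the vertices of $\Pi$ are $O(1)$.

References come from the fluid problem with per-period capacity $b$:
\begin{equation}\label{eq:fluid}
\max\Big\{\sum_jp_j\int_{1-q_j}^1F_j^{-1}(\omega)\,d\omega:\ \sum_jp_jq_ja_j\le b,\ q\in[0,1]^n\Big\}.
\end{equation}
Given an optimal $q$, take $A=\{j:q_j>1/2\}$ and $\beta_j=p_j\min\{q_j,1-q_j\}$, and let $\beta_{n+i}$ be the slack of resource $i$. Then $M\beta=b-\bar a$. By the KKT conditions, $D$ is the nonempty set of optimal dual prices.

Moreover, every $\mu\ge0$ lies in $D$ for some reference. Take $q_j=1$ if $a_j^\top\mu\le l_j$ and $q_j=1-F_j(a_j^\top\mu)$ otherwise, and apply the same recipe with zero slacks.

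For a reference, define
\[
P(x)=\max\{\theta^\top v:Mv=x,\ v\ge0\}=\min_{\mu\in\Pi}\mu^\top x
\]
for every $x$ that has a plan. We speak of \emph{optimal plans} and \emph{optimal prices} for $x$. A plan $v$ and a price $\mu\in\Pi$ are both optimal exactly when $\rho(\mu)^\top v=0$. In particular, $s\beta$ is optimal for $sM\beta$. Let
\[
\Gamma=\bar r+\sum_j\big(G_j(\beta_j)-\theta_j\beta_j\big),\qquad
Q_j(\pi_j)=G_j(\beta_j)+\theta_j(\pi_j-\beta_j)-G_j(\pi_j),
\]
and $Q(\pi)=\sum_jQ_j(\pi_j)$. Each $Q_j$ is convex and nonnegative, and $Q(\pi)=O(|\pi-\beta|^2)$. When nothing is skipped, using rates $\pi$ earns in expectation
\begin{equation}\label{eq:reward}
\bar r+\sum_jG_j(\pi_j)=\Gamma+\theta^\top\pi-Q(\pi).
\end{equation}
No rule whose moves have mean $\pi$ earns more.

\begin{lemma}\label{lem:lin}
There is $\eta_0>0$ such that the following holds for every reference, $s\ge1$ and $c\ge0$. Put $x=c-s\bar a$ and $U(s,c)=s\Gamma+\E P(x-\Xi_s)$. Then $V(s,c)\le U(s,c)$. If $|x-sM\beta|\le\eta_0s$, then $P(x-\Xi_s)=O(s)$ surely, and
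\[
V(s,c)\ge U(s,c)-O\big(1+|x-sM\beta|^2/s\big).
\]
\end{lemma}

Consider using constant rates from time $s$ to time $s'$, where $1\le s'<s$. Call this segment \emph{typical} if, for each type, the number of arrivals and the number of prescribed exceptions are within $\varphi(s)$ of their means. By Hoeffding's inequality, this has probability $1-O(s^{-2})$.

\begin{lemma}\label{lem:static}
Let $|x_s-sM\beta|\le\eta_0s$ and let $v$ be an optimal plan for $x_s$. Suppose that each constant rate satisfies $\pi_k=0$ or $(s-s')\pi_k+(1+\Delta)\varphi(s)\le v_k$. Suppose also that in every typical outcome nothing is skipped and $|x_{s'}-s'M\beta|\le\eta_0s'$. Then the loss of the segment is at most
\[
(s-s')Q(\pi)+O\Big(1+\E\big[|x_{s'}-s'M\beta|^2;\ \text{typical}\big]/s'\Big).
\]
\end{lemma}

\subsection{Tracking the Safety Stocks}

We first express \eqref{eq:kappa} in terms of moves. For $\nu\in\R^m$, let
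\[
\delta_k(\nu)=M_k^\top\nu-G_k'(0),\qquad \cS(\nu)=\{k:\delta_k(\nu)\le0\},\qquad \cI(\nu)=\{k:\delta_k(\nu)<0\}.
\]
Call $\nu$ \emph{admissible} for $A$ if $M_j^\top\nu>G_j'(p_j)$ for every continuous type $j$, and $\delta_k(\nu)\ge0$ for every other move $k$. Since $\delta_{n+i}(\nu)=\nu_i$, admissible prices are nonnegative.

\begin{lemma}\label{lem:geom}
Let $\nu$ be admissible, and write $\cS=\cS(\nu)$ and $\cE=\cE(\nu)$.
\begin{enumerate}
\item[(i)] $\cE$ is the set of continuous types with $\delta_j(\nu)=0$, and
\[
\cT(\nu)=\{d:M_j^\top d\ge0\text{ for }j\in\cE,\ \ M_k^\top d=0\text{ for }k\in\cS\setminus\cE\}.
\]
On this cone, $\sigma_\nu=\sigma$.
\item[(ii)] $\kappa(\nu)<\infty$ if and only if $\cS$ is spanning. In that case $\kappa(\nu)\le mH^2/(16\alpha\min_jp_j)$.
\item[(iii)] If $\cS$ is spanning, there are $\eta\in(0,1/4)$ and $z\in\R_+^{n+m}$ with support $\cS$ such that $\frac1{16}\sum_{j\in\cE}\gamma_jz_j^2\le\kappa(\nu)+\eps$ and
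\begin{equation}\label{eq:buffer}
(1-3\eta)\,d^\top Mz\ge\sigma(d)\quad\text{whenever }M_k^\top d\ge0\text{ for all }k\in\cS .
\end{equation}
\end{enumerate}
Furthermore, for any reference, every $\nu\in D$ is admissible. For such $\nu$ we have $\cS(\nu)=\{k:\rho_k(\nu)=0\}$, and $\cI(\nu)$ is the set of continuous types with $\beta_j>0$.
\end{lemma}

Part (ii) proves \eqref{eq:crude}, since every price lies in $D$ for some reference. Only finitely many cases arise in (iii), and we fix one pair $(\eta,z)$ for each.

\textbf{The tracking rule.} The inputs are an admissible $\nu$ with $\cS=\cS(\nu)$ spanning, times $s_1>s_2$, and a plan $y$ for $x_{s_1}$. Let $\hat z$ be $z$ with its coordinates in $\cI(\nu)$ set to zero. Let $\psi(s)=\varphi(s)-\varphi(s-1)$. Starting from $v(s_1)=y$, in period $s$ use the rates
\begin{equation}\label{eq:rule}
\pi_{s,k}=\frac{v_k(s)}s-\hat z_k\Big(\frac{\varphi(s)}s-\psi(s)\Big)\ \text{ if }v_k(s)\ge1,\qquad \pi_{s,k}=0\ \text{ otherwise}.
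\end{equation}
Then set $v(s-1)=v(s)-Y_s-\zeta_s$. Thus the rule holds back about $\frac12\hat z_k\sqrt{(\log s)/s}$ from the certainty-equivalent rate. Its target path is
\[
w(s)=\frac s{s_1}\big(y-\hat z\varphi(s_1)\big)+\hat z\varphi(s).
\]
The rule stops at the first time $\tau$ at which $s=s_2$ or one of the following fails:
\begin{equation}\label{eq:tube}
|v_k(s)-w_k(s)|\le\eta z_k\varphi(s)\ \ (k\in\cS),\qquad v_k(s)\le w_k(s)+\varphi(s)\ \ (k\notin\cS).
\end{equation}

\begin{lemma}\label{lem:track}
There is $\eta_1>0$ with the following property. Take a reference, a vertex $\mu$ of $\Pi$, inputs as above with $s_2\ge1/\eta_1$, and $R\in[\varphi(s_1),s_1^{2/3}]$. Suppose that
\begin{enumerate}
\item[(a)] $|y-s_1\beta|\le R$, $\ y\ge z\varphi(s_1)$, and $y_k\le R$ for $k\notin\cS$;
\item[(b)] $y_j/s_1\ge z_j\varphi(s_2)/s_2$ for $j\in\cI(\nu)$, and $\beta_j\le\eta_1$ for $j\in\cE(\nu)$;
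\item[(c)] if $y_k>0$ and $\rho_k(\mu)>0$, then $y_k\le R$ and $\rho_k(\mu)\le R/s_1$.
\end{enumerate}
Then the rates are valid and nothing is skipped. We have $\Pr(\tau=s_2)=1-o(1)$ as $s_2\to\infty$, and the loss is at most
\[
(\kappa(\nu)+2\eps)(\log^2s_1-\log^2s_2)+O(R^2/s_1).
\]
\end{lemma}

\subsection{Policy and Regret Analysis}

Let $B\ge8(1+\Delta)$ be a large constant, fixed in the proof of Lemma~\ref{lem:round}. A \emph{cautious phase} starts at time $s$ with an optimal plan $v$ for $x_s$ and ends at $s'=\lceil s/2\rceil$. It uses the constant rates
\[
\pi_k=(v_k/s)\,\one\{v_k\ge B\varphi(s)\}.
\]
If the phase is typical and its moves total $Y$, the next plan is an optimal plan for $x_{s'}$ closest to $v-Y$. The \emph{stocked set} at time $s$ is $S_+=\{k:v_k\ge B\varphi(s)/2\}$.

\begin{algo}\label{alg}
Repeat the following block from the current state $(s_0,c)$ while $s_0\ge s_{\min}$, and then reject all remaining queries. Put $L=\log s_0$, and for $1\le i\le n+m+2$ put $\Lambda_i=\lceil(\log L)^{i+1}\rceil$ and $t_i=\lceil s_02^{-\Lambda_i}\rceil$. The block ends early if a cautious phase turns out not to be typical.
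\begin{enumerate}
\item Solve \eqref{eq:fluid} with $b=c/s_0$ to obtain a reference. Set $v=s_0\beta$.
\item Run $\Lambda_1$ cautious phases. If the stocked set is not spanning, end the block.
\item Let $\mu$ be a vertex of $\Pi$ that is an optimal price for the current $x_s$. Take the least $i\le n+m+1$ such that no $|\delta_k(\mu)|$ lies in $(t_i^{-1/2},t_{i+1}^{-1/2}]$. Set $s_1=t_i$ and $s_2=\lceil L^2t_{i+1}\rceil$.
\item Continue the cautious phases until time $s_1$.
\item Run the tracking rule with the $\nu$ and $y$ constructed in Lemma~\ref{lem:round}.
\end{enumerate}
\end{algo}

The index in Step 3 exists because there are $n+m$ moves and $n+m+1$ disjoint intervals. All times in a block are $s_0^{1-o(1)}$. The next two lemmas hold for all sufficiently large $s_0$.

\begin{lemma}\label{lem:cautious}
The cautious phases of a block have the following properties.
\begin{enumerate}
\item[(i)] Given the past, each phase has loss $O(L)$. As long as the phases are typical, nothing is skipped, $|v-s\beta|=O(\varphi(s))$, and the stocked set does not shrink.
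\item[(ii)] The block reaches Step 3 with probability $1-o(1)$.
\item[(iii)] The price $\mu$ remains optimal after each typical phase of Step 4.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:round}
Whenever Step 5 is reached, there are an admissible $\nu$ with $\cS(\nu)$ spanning and a plan $y$ for $x_{s_1}$ that satisfy the hypotheses of Lemma~\ref{lem:track} with $R=O(\varphi(s_1))$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:1}, for every $\eps>0$ there is $s_{\min}$ such that, for all $T\ge1$ and $C\in\R^m_+$, the regret of Algorithm~\ref{alg} is at most
\[
(\kappa^*+3\eps)\log^2T+s_{\min}r_{\max}.
\]
\end{theorem}

\begin{proof}
Consider a block that starts at a large time $s_0$ and ends at time $\tau$. Let $\mathcal A$ be the event that it reaches Step 5. Let $i$ be the index chosen in Step 3, with $i=1$ if that step is not reached. On $\mathcal A$ put $W=\log^2s_1-\log^2s_2$, and elsewhere put $W=0$. Since $\log(s_1/s_2)=(\log2-o(1))\Lambda_{i+1}$, on $\mathcal A$ we have
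\begin{equation}\label{eq:W}
W\ge L\Lambda_{i+1}\ge\tfrac12\Lambda_iL\log L .
\end{equation}

The block has at most $\Lambda_i$ cautious phases, so their total loss is $O(L\,\E\Lambda_i)$ by Lemma~\ref{lem:cautious}(i). It ends before Step 3 with probability $o(1)$, and then $\Lambda_i=\Lambda_1$. It ends in Step 4 with probability $O(1/s_0)$. Hence $\E[\Lambda_i;\mathcal A^c]=o(\Lambda_1)$, while $\E[\Lambda_i;\mathcal A]\ge\Lambda_1/2$. By \eqref{eq:W}, the loss of the cautious phases is $o(\E W)$.

On $\mathcal A$ the set $\cS(\nu)$ is spanning, so $\kappa(\nu)\le\kappa^*$ by Lemma~\ref{lem:geom}(ii). By Lemmas~\ref{lem:track} and~\ref{lem:round}, the conditional loss of Step 5 is at most
\[
(\kappa^*+2\eps)W+O(L)=(\kappa^*+2\eps+o(1))W.
\]
That step reaches $s_2$ with conditional probability $1-o(1)$, so $\E[\log^2s_0-\log^2\tau]\ge(1-o(1))\E W$. Therefore, if $s_{\min}$ is large enough, every block has loss at most
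\[
(\kappa^*+3\eps)\,\E[\log^2s_0-\log^2\tau].
\]
Since $1\le\tau<s_0$, the theorem follows by induction on $T$. In the base case $T<s_{\min}$, the regret is at most $s_{\min}r_{\max}$.
\end{proof}

\section{Matching Lower Bound}\label{sec:lower}

Fix a reference. From here on, constants may also depend on it and on the prices under discussion.

\subsection{Decomposition of the Regret}

Take any policy. We may assume that it discards nothing until the end, when we record the leftover capacity as discard moves $Y_0$. Let $Y_{\le s}=Y_0+\dots+Y_s$, and let $\pi_s$ be the conditional mean of $Y_s$ given the history before period $s$. By \eqref{eq:dyn},
\begin{equation}\label{eq:balance}
x_s-\Xi_s=MY_{\le s}.
\end{equation}
If $|x_T-TM\beta|\le\eta_0T$, then Lemma~\ref{lem:lin} and \eqref{eq:reward} give
\begin{equation}\label{eq:decomp}
\Reg\ \ge\ \E\big[P(x_T-\Xi_T)-\theta^\top Y_{\le T}\big]+\sum_{s=1}^T\E Q(\pi_s)-O\Big(1+\frac{|x_T-TM\beta|^2}T\Big).
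\end{equation}
By \eqref{eq:balance}, the quantity in square brackets is always nonnegative. It equals $\rho(\mu)^\top Y_{\le T}$ whenever $\mu$ is an optimal price for $x_T-\Xi_T$.

\subsection{Bound at a Fixed Price}

The following lemma is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:hardy}
Let Assumption~\ref{as:2} hold, and let $\mu\in D$ have $\kappa(\mu)<\infty$. As $t\to\infty$, uniformly over initial capacities and policies for $t$ periods,
\[
\E\big[\rho(\mu)^\top Y_{\le t}\big]+\sum_{s=1}^t\E Q(\pi_s)\ \ge\ (\kappa(\mu)-o(1))\log^2t .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:1} and~\ref{as:2}, there are capacities $C_T$ with $\Reg^*(T,C_T)\ge(\kappa^*-o(1))\log^2T$. Consequently \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
Take $\mu$ with $\kappa(\mu)=\kappa^*$ and a reference with $\mu\in D$. By Lemma~\ref{lem:geom}, the set $\cS=\{k:\rho_k(\mu)=0\}$ is spanning. It contains the support of $\beta$. Let
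\[
v=T\beta+\Delta\varphi(T)\one_{\cS},\qquad C_T=T\bar a+Mv .
\]
For large $T$ we have $C_T\ge0$ by \eqref{eq:cap}, and the error term in \eqref{eq:decomp} is $O(\log T)$.

With probability $1-O(T^{-2})$, all type counts are within $\varphi(T)$ of their means. Then $v-\sum_{s\le T}\zeta_s$ is a plan for $x_T-\Xi_T$ supported on $\cS$, so $\mu$ is an optimal price. Since $|Y_{\le T}|=O(T)$ surely, the first expectation in \eqref{eq:decomp} is at least $\E[\rho(\mu)^\top Y_{\le T}]-O(1)$. Lemma~\ref{lem:hardy} gives the lower bound. Theorem~\ref{thm:upper} with $\eps\downarrow0$ gives the other half of \eqref{eq:main}.
\end{proof}

\section{Exact Regret at a Fixed Capacity Ratio}\label{sec:fixed}

Fix $b\in\R^m$ with positive entries, and take a reference from an optimal solution of \eqref{eq:fluid}. The set $D$ of optimal fluid prices is a polytope. For $h\in\R^m$, let $\Phi(h)$ be the face of $D$ on which $\mu^\top h$ is minimal. For each face $\Phi$, fix a point $\nu_\Phi$ in its relative interior. By Lemma~\ref{lem:geom}, $\kappa(\nu_\Phi)$ does not depend on this choice. Let $Z$ be a centered Gaussian vector with the covariance of $\xi_1$, and define
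\[
\kappa_b=\E\,\kappa\big(\nu_{\Phi(Z)}\big).
\]

\begin{theorem}\label{thm:fixed}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\kappa_b\le\kappa^*$. If $C_T=Tb+O(1)$, then
\[
\Reg^*(T,C_T)=(\kappa_b+o(1))\log^2T .
\]
\end{theorem}

\begin{proof}
\textbf{The relevant faces.} Write $\cS_\Phi=\cS(\nu_\Phi)=\{k:\rho_k(\nu_\Phi)=0\}$. We have $\Phi(h)=\Phi$ exactly when $h$ lies in the relative interior of the inner normal cone of $\Phi$. This relative interior is
\[
N_\Phi=\{Mg:\ g\text{ is supported on }\cS_\Phi,\ \ g_k>0\text{ for all }k\in\cS_\Phi\text{ with }\beta_k=0\}.
\]
Let $\Omega$ be the span of the values of $\xi_1$, which is the support of $Z$. If $\cS_\Phi$ is not spanning, then $N_\Phi\cap\Omega$ lies in a proper subspace of $\Omega$ and has probability zero. We ignore such faces, and Lemma~\ref{lem:geom}(ii) gives $\kappa_b\le\kappa^*$.

For the remaining faces, $N_\Phi\cap\Omega$ is open in $\Omega$. Given $\eps>0$, choose compact sets $K_\Phi\subseteq N_\Phi\cap\Omega$ whose interiors in $\Omega$ have total probability at least $1-\eps$ under $Z$. By compactness there is $g_0>0$ such that each $h\in K_\Phi$ equals $Mg(h)$, where $g(h)$ is supported on $\cS_\Phi$, $|g(h)|\le1/g_0$, and $g_k(h)\ge g_0$ for all $k\in\cS_\Phi$ with $\beta_k=0$.

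Let $L=\log T$ and $s_1=\lceil TL^{-3/2}\rceil$, so that $\varphi(s_1)=o(\sqrt T)$. The vector $h_T=-(\Xi_T-\Xi_{s_1})/\sqrt T$ lies in $\Omega$, is known at time $s_1$, and converges in law to $Z$. Note that $x_T=TM\beta+O(1)$.

\textbf{Lower bound.} Condition on a history up to time $s_1$ with $h_T\in K_\Phi$. With probability $1-O(s_1^{-2})$, the vector
\[
T\beta+\sqrt T\,g(h_T)-\sum_{s\le s_1}\zeta_s
\]
is nonnegative. It is then a plan for $TM\beta-\Xi_T$ supported on $\cS_\Phi$, so $\nu_\Phi$ is an optimal price for that vector. By Fact~\ref{f:sens}, $P(x_T-\Xi_T)\ge\nu_\Phi^\top(x_T-\Xi_T)-O(1)$. The bracket in \eqref{eq:decomp} is therefore at least $\rho(\nu_\Phi)^\top Y_{\le s_1}-O(1)$. The exceptional event changes the conditional expectation by $O(T/s_1^2)$.

Apply Lemma~\ref{lem:hardy} conditionally to the last $s_1$ periods, and drop the other terms of \eqref{eq:decomp}, which are nonnegative apart from the $O(1)$ error. This gives
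\[
\Reg^*(T,C_T)\ge\sum_\Phi\Pr(h_T\in K_\Phi)\,\kappa(\nu_\Phi)L^2-o(L^2)\ge(\kappa_b-\eps\kappa^*-o(1))L^2 .
\]

\textbf{Upper bound.} Use the constant rates $\beta$ until time $s_1$, and let $Y$ be the total of the moves made. In a typical outcome the prescribed decisions leave capacity $s_1b+O(\varphi(T))>0$, so nothing is skipped. There is an optimal plan for $x_T$ within $O(1)$ of $T\beta$. Lemma~\ref{lem:static} therefore applies and bounds the loss by $O(T/s_1)=o(L^2)$.

Let $R=\sqrt T L^{1/8}$. Suppose that the segment is typical, that $|Y-(T-s_1)\beta|\le R/2$, and that $h_T\in K_\Phi$ for some $\Phi$. By Chebyshev's inequality, all three hold with probability at least $1-\eps-o(1)$. The vector $y^0=T\beta-Y+\sqrt Tg(h_T)$ is supported on $\cS_\Phi$, and all its coordinates there are at least $g_0\sqrt T$. It is thus an optimal plan for $My^0=x_{s_1}+O(1)$.

Let $y$ be an optimal plan for $x_{s_1}$ within $O(1)$ of $y^0$, and let $\mu$ be a vertex of $\Pi$ that is an optimal price for $x_{s_1}$. Take $\nu=\nu_\Phi$ and $s_2=\lceil e^{\sqrt L}\rceil$. Condition (a) of Lemma~\ref{lem:track} holds by construction. Condition (b) holds because $\beta_j$ is a positive constant on $\cI(\nu)$ and is zero on $\cE(\nu)$. Condition (c) is vacuous. Tracking therefore has loss at most $(\kappa(\nu_\Phi)+2\eps)L^2+O(L^{7/4})$.

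After tracking, run Algorithm~\ref{alg}. By Theorem~\ref{thm:upper}, this costs $O(1+\E\log^2\tau)=o(L^2)$. If one of the three events fails, run Algorithm~\ref{alg} from time $s_1$ instead. The total regret is at most
\[
\big(\kappa_b+2\eps+\eps(\kappa^*+3\eps)+o(1)\big)L^2.
\]
Letting $\eps\downarrow0$ in both bounds proves the theorem.
\end{proof}

\appendix

\section{Useful Known Results}

\begin{fact}[\citealp{MS}, Theorem 2.4]\label{f:sens}
For each matrix $M$ there is a constant $\Delta_0$, independent of $\theta$, with the following property. If $v$ solves $\max\{\theta^\top v:Mv=x,\ v\ge0\}$ and the program with right side $x'$ is feasible, then the latter has an optimal solution within $\Delta_0|x-x'|$ of $v$.
\end{fact}

With $\theta=0$, this is a statement about feasible solutions.

\begin{fact}[\citealp{Tucker}]\label{f:tucker}
For finitely many vectors $w_k$ in a Euclidean space, there are numbers $g_k\ge0$ and a vector $d$ in that space such that $\sum_kg_kw_k=0$, all $d^\top w_k\ge0$, and for each $k$ exactly one of $g_k$ and $d^\top w_k$ is positive.
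\end{fact}

\begin{fact}[Berry--Esseen and Cram\'er; \citealp{Petrov}, Chapters V and VIII]\label{f:prob}
Let $S_s$ be a sum of $s$ IID bounded centered variables with variance $\sigma^2>0$. Any interval of length $w$ contains $S_s$ with probability $O((1+w)/\sqrt s)$. For fixed $\lambda>0$,
\[
\Pr\big(S_s\ge\lambda\sigma\varphi(s)\big)=s^{-\lambda^2/2+o(1)} .
\]
\end{fact}

\begin{fact}[Hardy's inequality; \citealp{HLP}, Theorem 326]\label{f:hardy}
For $b_1,\dots,b_t\ge0$, we have $\sum_{s\le t}(b_1+\dots+b_s)^2/s^2\le4\sum_{s\le t}b_s^2$.
\end{fact}

We also use the maximal form of the Azuma--Hoeffding inequality.

\section{Missing Proofs for Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
The moves of any offline solution, with its leftover capacity discarded, form a plan for $x-\Xi_s$. An exception for type $j$ gains at most $\theta_j+(\chi_j(\omega)-\theta_j)^+$, and $p_j\E(\chi_j(\omega)-\theta_j)^+=G_j(\beta_j)-\theta_j\beta_j$. Summing the positive parts over all queries gives $V\le U$.

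For the other direction, let $N_j$ be the number of type-$j$ queries. By Fact~\ref{f:sens}, there is an optimal plan $\tilde v$ for $x-\Xi_s$, depending only on these counts, with
\[
|\tilde v-s\beta|\le\Delta_0\big(|x-sM\beta|+|\Xi_s|\big).
\]
Since $\theta$ vanishes on discards, $P(x-\Xi_s)=O(s)$. This also settles the claim for bounded $s$.

Let $s$ be large, and work on the event that $|N_j-sp_j|\le\varphi(s)$ for all $j$. Its complement has probability $O(s^{-2})$ and contributes $O(1)$. If $\eta_0$ is small, then $\tilde v_j\le N_j$, because $\beta_j\le p_j/2$. Make exceptions for the $k_j$ type-$j$ queries with the smallest $\omega$, where $k_j=\lceil\tilde v_j\rceil$ for $j\in A$ and $k_j=\lfloor\tilde v_j\rfloor$ otherwise. This rounding only reduces consumption, so the allocation is feasible.

Fix a type with $k_j\ge1$, condition on the counts, and drop the index $j$. Let $q=k/N$, let $\omega_{(i)}$ be the order statistics, and let $N'=\#\{i:\omega_i\le q\}$. Then
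\[
\sum_{i\le k}\big(\chi(\omega_{(i)})-\chi(q)\big)\ \ge\ \sum_{i\le N}\big(\chi(\omega_i)-\chi(q)\big)^+-\frac1\alpha|N'-k|\,|\omega_{(k)}-q| .
\]
The last term has mean $O(1)$ by Cauchy--Schwarz, since $\E(N'-k)^2\le N$ and $\E(\omega_{(k)}-q)^2=O(1/N)$. The expected gain is thus at least $N\int_0^q\chi-O(1)$, which also holds for $k=0$. Up to $O(1)$, this equals
\[
\frac{N_j}{p_j}G_j\Big(\frac{p_j\tilde v_j}{N_j}\Big)\ \ge\ \frac{N_j}{p_j}\big(G_j(\beta_j)-\theta_j\beta_j\big)+\theta_j\tilde v_j-O\Big(\frac{(\tilde v_j-N_j\beta_j/p_j)^2}s\Big).
\]
Add the default rewards and take expectations, using $\E|\Xi_s|^2+\E(N_j-sp_j)^2=O(s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
Let $Y$ be the total of the prescribed moves. With probability $1-O(s^{-2})$, the segment is typical and the type counts of all $s$ remaining periods are within $\varphi(s)$ of their means. Then some optimal plan $\tilde v$ for $x_s-\Xi_s$ is within $\Delta\varphi(s)$ of $v$, and the hypothesis on $\pi$ gives $\tilde v\ge Y$. By \eqref{eq:dyn}, $\tilde v-Y$ is a plan for $x_{s'}-\Xi_{s'}$. Hence
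\[
P(x_s-\Xi_s)\le\theta^\top Y+P(x_{s'}-\Xi_{s'}).
\]
The first two terms are always $O(s)$, and so is the third when the segment is typical. Therefore
\[
V(s,c_s)\le U(s,c_s)\le(s-s')(\Gamma+\theta^\top\pi)+\E[U(s',c_{s'});\ \text{typical}]+O(1).
\]
By \eqref{eq:reward}, the expected reward is at least $(s-s')(\Gamma+\theta^\top\pi-Q(\pi))-O(1)$. To finish, apply Lemma~\ref{lem:lin} at time $s'$ in typical outcomes, and use $V\ge0$ in the others.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
(i) For $j\notin A$ we have $\delta_j(\nu)=a_j^\top\nu-u_j$. If $j$ is continuous, admissibility says that $a_j^\top\nu>l_j$. For $j\in A$ we have $\delta_j(\nu)=l_j-a_j^\top\nu$. If $j$ is continuous, admissibility says that $a_j^\top\nu<u_j$. This identifies $\cE$.

It also shows that $\cS\setminus\cE$ consists of the types with $l_j<a_j^\top\nu<u_j$, the point masses located at $a_j^\top\nu$, and the discards with $\nu_i=0$. The formula for $\cT(\nu)$ follows. The sets $A$ and $\{j:a_j^\top\nu\le l_j\}$ differ only in types of $\cS\setminus\cE$, and $a_j^\top d=0$ on the cone for those types. Hence $\sigma_\nu=\sigma$ there.

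(ii) Suppose that \eqref{eq:kappa} is feasible. A vector $d$ orthogonal to all $M_k$ with $k\in\cS$ lies in $\cT(\nu)$, and the constraint forces $\sigma(d)=0$. So $\cS$ is spanning.

Conversely, let $\cS$ be spanning. Choose a basis of the span of its columns from among them, and extend it to a basis of $\R^m$ by unit vectors. In this basis, $\xi_1=\sum_k\zeta'_kM_k$ with at most $m$ terms, all in $\cS$. Each $\zeta_k'$ is a centered coordinate of $a_J\one\{J\in A\}$, so its standard deviation $z_k$ is at most $H$. Set the other $z_k$ to zero. For $d\in\cT(\nu)$ we get $\sigma(d)\le\sum_{j\in\cE}z_j|a_j^\top d|$. Thus $z$ is feasible, and the bound follows from $\gamma_j\le1/(\alpha p_j)$.

(iii) Let $z^*$ solve \eqref{eq:kappa}. On $\cE$ set $z_j=(z_j^*+\eta)/(1-3\eta)$, with $\eta$ small enough for the cost bound. Take finitely many generators of the cone in \eqref{eq:buffer}. Those in $\cT(\nu)$ satisfy the inequality by (i). Each of the others has $M_k^\top d>0$ for some $k\in\cS\setminus\cE$, and so satisfies it once $z$ is large enough on $\cS\setminus\cE$. The inequality extends to the cone because $\sigma$ is a seminorm.

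Finally, let $\nu\in D$. For continuous types, $M_j^\top\nu\ge\theta_j\ge G_j'(p_j/2)>G_j'(p_j)$. For the other moves, $\delta_k(\nu)=\rho_k(\nu)\ge0$. So $\nu$ is admissible. If $\beta_k=0$, then $\delta_k(\nu)=\rho_k(\nu)$. If $\beta_k>0$, then $\rho_k(\nu)=0$ and $\delta_k(\nu)=G_k'(\beta_k)-G_k'(0)\le0$, with strict inequality exactly for continuous types.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Here $o(1)$ refers to $\eta_1\to0$, and $\rho=\rho(\mu)$. For large $s$, the ratio $\varphi(s)/s$ is decreasing, $\varphi(s)/(2s)\le\psi(s)\le\varphi(s)/s$, and $\psi(s)^2=(1+o(1))(\log s)/(4s)$.

\textbf{Feasibility.} By (a) for $k\notin\cI(\nu)$ and by (b) for $k\in\cI(\nu)$, the target path satisfies
\[
w(s)\ge z\varphi(s),\qquad w(s)-w(s-1)\ge z\psi(s)\qquad(s_2\le s\le s_1).
\]
Let $X(s)=(v(s)-w(s))/s$. When $v_k(s)\ge1$, the rule \eqref{eq:rule} and the update give
\begin{equation}\label{eq:mart}
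\pi_{s,k}=w_k(s)-w_k(s-1)+X_k(s),\qquad X_k(s-1)=X_k(s)-\frac{Y_{s,k}-\pi_{s,k}+\zeta_{s,k}}{s-1}.
\end{equation}
Let $k\in\cS$. While \eqref{eq:tube} holds, we have $v_k(s)\ge1$ and $\pi_{s,k}\ge(1/2-\eta)z_k\varphi(s)/s\ge0$. Also, $|v_k-w_k|$ grows by $O(1)$ in one period.

Let $k\notin\cS$. Then $v_k$ is nonincreasing, stays nonnegative, and is constant once it is below $1$. Moreover, $w_k(s)\le Rs/s_1$ and $\beta_k\le2R/s_1$.

Hence, up to and including time $\tau$,
\begin{equation}\label{eq:state}
v_k(s)\ge(1-2\eta)z_k\varphi(s)\ \text{ for all }k,\qquad |v(s)-s\beta|=O\big(\varphi(s)+Rs/s_1\big)=o(s).
\end{equation}
In particular, $\pi_{s,j}\le v_j(s)/s\le p_j$. By \eqref{eq:dyn}, $v(s)$ is a plan for $x_s$. So \eqref{eq:cap} shows that the prescribed decisions never make the capacity negative.

\textbf{Early stopping.} Stop $X_k$ at $\tau$, and also as soon as $v_k<1$. By \eqref{eq:mart}, it is then a martingale in decreasing $s$, with initial value $0$ and increments $O(1/s)$. The squares of these bounds down to time $t$ sum to $O(1/t)$, so $\E X_k(t)^2=O(1/t)$.

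A violation of \eqref{eq:tube} at a time in $[t,2t]$ requires some $|X_k|$ to reach a constant multiple of $\sqrt{(\log t)/t}$. By the Azuma--Hoeffding inequality, this has probability $O(t^{-\lambda})$ for a constant $\lambda>0$. Summing over $t=s_2,2s_2,4s_2,\dots$ gives $\Pr(\tau>s_2)=O(s_2^{-\lambda})$.

\textbf{Splitting the loss.} Lemma~\ref{lem:lin} gives $V(s_1,c_{s_1})\le s_1\Gamma+\mu^\top x_{s_1}$. By \eqref{eq:dyn}, \eqref{eq:reward} and optional stopping, the loss is at most
\begin{equation}\label{eq:three}
\E\sum_{\tau<s\le s_1}Q(\pi_s)+\E\sum_{\tau<s\le s_1}\rho^\top\pi_s+\E\big[\tau\Gamma+\mu^\top x_\tau-V(\tau,c_\tau)\big].
\end{equation}

\textbf{First term.} For $s>\tau$ and every type $j$,
\[
|\pi_{s,j}-\beta_j|\le\hat z_j\psi(s)+|X_j(s)|+O(R/s_1).
\]
For point masses, $Q_j=0$. For continuous types outside $\cE(\nu)$, we have $\hat z_j=0$. For $j\in\cE(\nu)$, both $\beta_j$ and $\pi_{s,j}$ are $o(1)$. Since the endpoint density is defined as a lower limit, $G_j'$ is $(\gamma_j+o(1))$-Lipschitz between them. So $Q_j(\pi_{s,j})\le\frac12(\gamma_j+o(1))(\pi_{s,j}-\beta_j)^2$.

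Now use $(a+b)^2\le(1+\iota)a^2+(1+1/\iota)b^2$ with a small constant $\iota>0$. We have
\[
\sum_{s_2<s\le s_1}\psi(s)^2\le\frac{1+o(1)}8(\log^2s_1-\log^2s_2),\qquad \sum_{s_2<s\le s_1}\E X_j(s)^2=O(\log s_1),
\]
and $\log s_1\le R^2/s_1$. By Lemma~\ref{lem:geom}(iii), the first term of \eqref{eq:three} is at most $(\kappa(\nu)+2\eps)(\log^2s_1-\log^2s_2)+O(R^2/s_1)$.

\textbf{Second term.} A move with $y_k=0$ keeps $v_k=0$ and is never used. For any other move with $\rho_k>0$, condition (c) and \eqref{eq:state} give $\rho_k\le R/s_1$ and $v_k(s)=O(\varphi(s)+Rs/s_1)$. Since $\pi_{s,k}\le v_k(s)/s$ and $\sum_{s\le s_1}\varphi(s)/s\le2\varphi(s_1)\le2R$, the second term is $O(R^2/s_1)$. The same bounds give $\rho^\top v(\tau)=O(R^2/s_1)$.

\textbf{Third term.} Condition on the history up to time $\tau$. By Lemma~\ref{lem:lin} and \eqref{eq:state}, replacing $V(\tau,c_\tau)$ by $U(\tau,c_\tau)$ costs $O(R^2/s_1)$. What remains is the expectation of
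\begin{equation}\label{eq:gap}
\mu^\top(x_\tau-\Xi_\tau)-P(x_\tau-\Xi_\tau)=\min\{\rho^\top\tilde v:\ \tilde v\text{ is a plan for }x_\tau-\Xi_\tau\}.
\end{equation}
Call the future \emph{safe} if $\sum_{k\in\cS}v_k(\tau)M_k-\Xi_\tau$ lies in the cone generated by the columns in $\cS$. Fix a finite generating set of the cone in \eqref{eq:buffer}. If the future is not safe, then by Farkas' lemma, \eqref{eq:buffer} and \eqref{eq:state}, some generator $d$ satisfies
\[
d^\top\Xi_\tau>\frac{1-2\eta}{1-3\eta}\,\sigma(d)\varphi(\tau).
\]
This is impossible if $\sigma(d)=0$. Otherwise it has probability $O(\tau^{-1/2})$ by Fact~\ref{f:prob}.

For a safe future, apply Fact~\ref{f:sens} with zero objective to the columns in $\cS$. It gives a plan that differs from $v(\tau)$ only on $\cS$, and by $O(|\Xi_\tau|)$. Since $\rho_k\le R/s_1$ on $\cS$, the quantity \eqref{eq:gap} is at most $\rho^\top v(\tau)+O(R|\Xi_\tau|/s_1)$.

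For any future, the same fact applied to $M$ bounds \eqref{eq:gap} by $\rho^\top v(\tau)+O(|\Xi_\tau|)$, because $\mu$ is bounded. By Hoeffding's inequality,
\[
\E[|\Xi_\tau|;\ \text{not safe}]=O\big(\varphi(\tau)\tau^{-1/2}+\tau^{-1}\big)=O\big(\sqrt{\log\tau}\big).
\]
Together with $\E|\Xi_\tau|=O(\sqrt\tau)$, this shows that the third term is $O(R^2/s_1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cautious}]
(i) Put $B_1=6(B+1+\Delta)$. We show by induction that $|v-s\beta|\le B_1\varphi(s)$. This holds initially. Consider a typical phase, and write $\varphi=\varphi(s)$. For large $s$ we have $s'/s\le0.51$ and $0.7\varphi\le\varphi(s')\le0.75\varphi$.

An unused move has $Y_k=0$, and a used move has $Y_k\le v_k/2+\varphi\le v_k$. For $j\in A$, the number of prescribed acceptances is at most $(sp_j-v_j)/2+O(\varphi)$. This is at most $sp_j-v_j$, because $v_j\le sp_j/2+O(\varphi)$. By \eqref{eq:cap}, nothing is skipped.

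The vector $v-Y$ is nonnegative and supported within the support of $v$. It is therefore an optimal plan for $M(v-Y)$, which differs from $x_{s'}$ by the noise of the phase. So the next plan $v'$ is within $\Delta\varphi$ of $v-Y$. It follows that $|v'-(s'/s)v|\le(B+1+\Delta)\varphi$, and
\[
|v'-s'\beta|\le(0.51+1/6)B_1\varphi\le B_1\varphi(s').
\]
A stocked move, whether used or not, has
\begin{equation}\label{eq:stock}
v_k-Y_k-\Delta\varphi\ge(B/2-1-\Delta)\varphi\ge\tfrac38B\varphi\ge\tfrac12B\varphi(s').
\end{equation}
So it stays stocked. Finally, $|\pi-\beta|=O(\varphi/s)$, and Lemma~\ref{lem:static} bounds the loss by $O(\varphi^2/s)=O(L)$.

(ii) Group the phases into rounds of $\lceil2\log_2L\rceil$. Step 2 contains at least $n+m$ complete rounds. Suppose that a round runs from $s$ to $s''$ and starts with a stocked set $S_+$ that is not spanning. From a fixed finite list, choose $d$ orthogonal to the columns in $S_+$ with $\sigma(d)>0$.

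If all phases of the round are typical and the stocked set does not grow, then only moves in $S_+$ are used. With $v$ the plan at time $s''$, we then have
\[
d^\top x_s-d^\top(\Xi_s-\Xi_{s''})=d^\top x_{s''}=\sum_{k\notin S_+}v_kM_k^\top d=O(\varphi(s'')).
\]
By Fact~\ref{f:prob}, this has conditional probability $O(\varphi(s'')/\sqrt s)=O(L^{-1/2})$. The set of all moves is spanning, so $n+m$ enlargements suffice. A union bound over the first $n+m$ rounds, and over phases that are not typical, proves (ii).

(iii) Suppose that $\mu$ is optimal at the start of a typical phase and that $S_+$ is spanning. Use the map $\xi\mapsto\zeta$ of $S_+$, and sum $\zeta$ over the phase. By \eqref{eq:stock}, $v-Y-\sum\zeta$ is a plan for $x_{s'}$. It is supported within the support of $v$, where $\rho(\mu)$ vanishes. Hence $\mu$ is optimal for $x_{s'}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
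Let $v$ and $S_+$ be the plan and the stocked set at time $s_1$, and write $\varphi=\varphi(s_1)$. By Lemma~\ref{lem:cautious}, $S_+$ is spanning, $|v-s_1\beta|=O(\varphi)$, and $\rho(\mu)^\top v=0$. By Step 3, each move is either \emph{near}, with $|\delta_k(\mu)|\le s_1^{-1/2}$, or \emph{far}, with $|\delta_k(\mu)|\ge Ls_2^{-1/2}$. Let $I$ be the set of far moves with $\delta_k(\mu)<0$.

For $k\in I$ we have $G_k'(\beta_k)\le M_k^\top\mu\le G_k'(0)-Ls_2^{-1/2}$. So $k$ is a continuous type, and
\begin{equation}\label{eq:far}
\beta_k\ge\alpha p_kLs_2^{-1/2}\ge\alpha p_k\sqrt L\,\varphi(s_2)/s_2\ge\alpha p_k\sqrt L\,\varphi/s_1 .
\end{equation}
In particular, $I\subseteq S_+$. For $k\in S_+$ we have $\rho_k(\mu)=0$, and hence
\begin{equation}\label{eq:tight}
\delta_k(\mu)=G_k'(\beta_k)-G_k'(0)\le0 .
\end{equation}
So every move in $S_+\setminus I$ is near.

\textbf{The price.} Consider the linear system $\delta_k(\nu')=0$ over all near moves $k$. It belongs to a fixed finite list of systems, and $\mu$ solves it up to an error of $s_1^{-1/2}$. For large $s_0$ it therefore has an exact solution $\nu'=\mu+O(s_1^{-1/2})$. Far moves keep the sign of $\delta_k$ at $\nu'$.

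Project the columns of the near moves outside $S_+$ onto the orthogonal complement of the columns in $S_+$. Apply Fact~\ref{f:tucker} in that complement, obtaining numbers $g_k$ and a vector $d$. Let $S=S_+\cup\{k:g_k>0\}$. Let $\nu=\nu'+td$, with $t>0$ so small that $|td|\le s_1^{-1/2}$ and far moves keep their signs.

Near moves in $S$ have $\delta_k(\nu)=0$, and the other near moves have $\delta_k(\nu)>0$. Thus $\cS(\nu)=S$, which is spanning, and $\cI(\nu)=I$. The price $\nu$ is admissible: $I$ contains only continuous types, and each continuous type has $M_j^\top\nu\ge G_j'(p_j/2)-o(1)>G_j'(p_j)$.

\textbf{The plan.} The vector $\sum_kg_kM_k$ lies in the span of the columns in $S_+$. After rescaling and extending $g$, we obtain a vector $g$ supported on $S$ with $Mg=0$ and $g_k\ge1$ on $S\setminus S_+$. Fix one such vector for each triple $(A,S_+,S)$ that admits one. Let $g_{\max}$ bound these vectors, and let $z_{\max}$ bound the vectors $z$ fixed after Lemma~\ref{lem:geom}. Neither bound depends on $B$. Define
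\[
B=\max\{8(1+\Delta),\ 2z_{\max}(1+g_{\max})\},\qquad y=v+z_{\max}\varphi\,g .
\]
Then $y$ is a plan for $x_{s_1}$ and $|y-s_1\beta|=O(\varphi)$. We have $y_k\ge z_{\max}\varphi$ on $S$, and $y_k=O(\varphi)$ outside $S_+$. Taking $R$ to be a large constant multiple of $\varphi$ gives (a).

The first part of (b) follows from \eqref{eq:far}. For the second part, let $j\in\cE(\nu)$, which is a near move. If $j\notin S_+$, then $\beta_j=O(\varphi/s_1)$. If $j\in S_+$, then \eqref{eq:tight} and the strict monotonicity of $G_j'$ give $\beta_j=o(1)$.

For (c), a move with $y_k>0$ and $\rho_k(\mu)>0$ has $v_k=0$, and so lies in $S\setminus S_+$. It is near, and $y_k=O(\varphi)$. Moreover,
\[
\rho_k(\mu)=\delta_k(\mu)+G_k'(0)-G_k'(\beta_k)\le s_1^{-1/2}+O(\beta_k)=O(\varphi/s_1).\qedhere
\]
\end{proof}

\section{Missing Proof for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:hardy}]
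Let $\mathcal L$ be the left side of the claimed inequality. Write $L=\log t$, $\cS=\cS(\mu)$ and $\cE=\cE(\mu)$. We may assume that $\mathcal L\le\kappa(\mu)L^2$. By Lemma~\ref{lem:geom}, $\rho_k(\mu)>0$ for $k\notin\cS$. The expected total amount of these moves is therefore $O(L^2)$.

\textbf{Every policy holds a safety stock.} Fix $\eta\in(0,1/4)$ and finitely many generators of $\cT(\mu)$. Let $d$ be a generator with $\sigma(d)>0$, and let $t^\eta\le s\le t$. By \eqref{eq:balance} and Lemma~\ref{lem:geom}(i),
\begin{equation}\label{eq:project}
d^\top x_s-d^\top\Xi_s=\sum_{j\in\cE}|a_j^\top d|\,Y_{\le s,j}+\sum_{k\notin\cS}(M_k^\top d)\,Y_{\le s,k}.
\end{equation}
The first sum is nonnegative, and the second has expected absolute value $O(L^2)$. Since $x_s$ and $\Xi_s$ are independent, Jensen's inequality gives
\[
\E\big(d^\top\Xi_s-\E d^\top x_s\big)^+\le\E\big(d^\top\Xi_s-d^\top x_s\big)^+=O(L^2).
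\]
Suppose that $\E d^\top x_s\le(1-2\eta)\sigma(d)\varphi(s)$. By Fact~\ref{f:prob}, the left side would be at least
\[
\eta\sigma(d)\varphi(s)\Pr\big(d^\top\Xi_s\ge(1-\eta)\sigma(d)\varphi(s)\big)=s^{\eta-\eta^2/2+o(1)} .
\]
This is impossible for large $t$, because $s\ge t^\eta$. Taking expectations in \eqref{eq:project} now gives
\begin{equation}\label{eq:margin}
\sum_{j\in\cE}|a_j^\top d|\sum_{s'\le s}\E\pi_{s',j}\ \ge\ (1-2\eta)\sigma(d)\varphi(s)-O(L^2).
\end{equation}

\textbf{Large rates contribute little.} Let $j\in\cE$. Then $\beta_j=0$, and Assumption~\ref{as:2} gives $Q_j(\pi)=(\gamma_j+o(1))\pi^2/2$ as $\pi\downarrow0$. Also, $Q_j$ is convex, vanishes at $0$, and is positive elsewhere. So there are constants $\pi_0,\lambda>0$ with
\[
Q_j(\pi)\ge\tfrac12(1-\eta)\gamma_j\pi^2\ \text{ for }\pi\le\pi_0,\qquad Q_j(\pi)\ge\lambda\pi\ \text{ for }\pi>\pi_0 .
\]
By Jensen's inequality, $\sum_s\sum_{j\in\cE}Q_j(\E\pi_{s,j})\le\mathcal L$. Hence the values $\E\pi_{s,j}$ that exceed $\pi_0$ sum to $O(L^2)$. Define
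\[
b_{s,j}=\E\pi_{s,j}\cdot\one\{\E\pi_{s,j}\le\pi_0\},\qquad y_j(s)=b_{1,j}+\dots+b_{s,j}.
\]
By \eqref{eq:margin}, for large $t$ and all $s\in[t^\eta,t]$, the vector $y(s)/((1-3\eta)\varphi(s))$ satisfies the constraint of \eqref{eq:kappa} on every generator. (Generators with $\sigma(d)=0$ impose nothing.) Therefore
\[
\sum_{j\in\cE}\gamma_jy_j(s)^2\ge16\,\kappa(\mu)(1-3\eta)^2s\log s .
\]

\textbf{The cost of the stock.} By Fact~\ref{f:hardy},
\[
\mathcal L\ \ge\ \frac{1-\eta}2\sum_{j\in\cE}\gamma_j\sum_{s\le t}b_{s,j}^2
\ \ge\ \frac{1-\eta}8\sum_{s\le t}\sum_{j\in\cE}\frac{\gamma_jy_j(s)^2}{s^2}
\ \ge\ 2\kappa(\mu)(1-\eta)(1-3\eta)^2\sum_{t^\eta\le s\le t}\frac{\log s}s .
\]
The last sum is $(1-\eta^2+o(1))L^2/2$. No estimate above depends on the policy or on the initial capacity. Letting $\eta\downarrow0$ proves the lemma.
\end{proof}

\end{document}
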